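# The Price of Coherent Strong Admissibility in Abstract Dialectical Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an abstract dialectical framework (ADF), a strongly admissible interpretation explains the grounded truth value of every argument that it decides. We call a family of explanations, one per decided argument, *coherent* if each explanation contains the explanations of all the arguments it uses. Smallest explanations cannot always be chosen coherently. Measuring size by the number of decided arguments, we show that the worst-case factor by which coherence enlarges an explanation, over ADFs with at most $n$ arguments, is $\Theta(n\log\log n/(\log n)^2)$. The upper bound holds for arbitrary acceptance conditions. The lower bound is attained by acyclic Dung frameworks.

## 1 Introduction

Formal argumentation studies which arguments can be accepted, and why. Dung's argumentation frameworks (AFs) [1] relate arguments by attack. Abstract dialectical frameworks (ADFs) [2] allow arbitrary propositional acceptance conditions. In both formalisms the grounded semantics is explained by *strong admissibility*, which was introduced for AFs by Baroni and Giacomin [3] and developed by Caminada and Dunne [4].

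Keshavarzi Zafarghandi, Verbrugge and Verheij [5] extended strong admissibility to ADFs and proved that the strongly admissible interpretations form a lattice. They also introduced *least sets*, the smallest sets of ancestors that justify an argument. They showed that each member of a least set is itself justified within that set. This inner justification need not be a least one, however, and two least sets may justify a shared member in different ways.

This raises a question: *how much longer do explanations become if every argument must always be explained in the same way?* We call this requirement coherence. It is met by any system that stores one reason per argument and answers a query by following the stored reasons. In the lattice of [5], it amounts to using only a subfamily that is closed under the pointwise meet.

Earlier work on small strongly admissible explanations treats one argument at a time. The complexity of finding a smallest one is studied in [6, 7] for AFs and in [8] for ADFs, and heuristics are given in [9]. If a justification is measured by its depth, or by its size when unfolded into a tree, then one choice of reasons is optimal for all arguments at once. This underlies Knuth's generalization of Dijkstra's algorithm [10] and its application to proofs in [11]. The principle fails when shared steps are counted once, as is familiar from Knuth's comparison of the power tree with shortest addition chains [12]. To our knowledge, the worst-case loss for strong admissibility has not been studied.

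We determine this loss up to a constant factor. For ADFs with at most $n$ arguments it is
$$\Theta\!\left(\frac{n\log\log n}{(\log n)^2}\right).$$
The order comes from a threshold at explanation size $(\log n)^2/\log\log n$. For large $n$, all arguments whose smallest explanations lie below a small constant multiple of the threshold can be explained coherently with size at most $n/(\log n)^2$. At a large constant multiple this fails, already for acyclic AFs.

The upper bound borrows random delays from packet routing [13], ownership by first arrival from graph decomposition [14], and the counting of monotone paths from local algorithms [15]. The lower bound combines standard first-moment estimates for expanders with a rank process that no choice of reasons can suppress.

Section 2 recalls the background. Section 3 defines coherence and proves the two bounds. Section 4 concludes with open questions.

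## 2 Formal Preliminaries

All frameworks are finite. We write $[M]=\{1,\dots,M\}$.

### 2.1 Abstract Argumentation Frameworks

**Definition 2.1** ([1]). An AF is a pair $(A,\mathit{Att})$, where $A$ is a set of arguments and $\mathit{Att}\subseteq A\times A$ is the attack relation. It is *acyclic* if $\mathit{Att}$ has no directed cycle.

### 2.2 Abstract Dialectical Frameworks

**Definition 2.2** ([2]). An ADF $D=(A,L,C)$ consists of arguments $A$, links $L\subseteq A\times A$ and acceptance conditions $C=\{\varphi_a\}_{a\in A}$. Each $\varphi_a$ is a propositional formula over $\mathit{par}(a)=\{b:(b,a)\in L\}$.

We identify an AF with the ADF in which $\varphi_a=\bigwedge_{(b,a)\in\mathit{Att}}\neg b$.

An *interpretation* is a map $v:A\to\{\mathbf t,\mathbf f,\mathbf u\}$. It *decides* the arguments in $\mathrm{dom}(v)=\{a:v(a)\ne\mathbf u\}$, and its *size* is $|v|=|\mathrm{dom}(v)|$. The interpretation $v|_P$ agrees with $v$ on $P$ and is $\mathbf u$ elsewhere. We write $v\le_i w$ if $w$ agrees with $v$ on $\mathrm{dom}(v)$. The pointwise meet $v\sqcap_i w$ keeps the values on which $v$ and $w$ agree and is $\mathbf u$ elsewhere.

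Let $\varphi_a^v$ be the result of substituting the decided values of $v$ into $\varphi_a$. The monotone operator $\Gamma_D$ gives $\Gamma_D(v)(a)$ the value $\mathbf t$ if $\varphi_a^v$ is a tautology, $\mathbf f$ if it is unsatisfiable, and $\mathbf u$ otherwise. Its least fixed point is the *grounded interpretation* $g$. We put $G=\mathrm{dom}(g)$.

In the next definition, $E$ records the arguments on the current branch of the recursion.

**Definition 2.3** ([5]). An argument $a\in\mathrm{dom}(v)$ is *strongly acceptable/deniable* with respect to $v$ and $S$, avoiding $E$, if there is $P\subseteq(\mathit{par}(a)\cap S)\setminus(E\cup\{a\})$ such that

- $\Gamma_D(v|_P)(a)=v(a)$, and
- every $p\in P$ is strongly acceptable/deniable with respect to $v$ and $S$, avoiding $E\cup\{a\}$.

The interpretation $v$ is *strongly admissible* if every $a\in\mathrm{dom}(v)$ has this property for $E=\emptyset$ and some $S$. Such an $S$ of minimum cardinality is a *least set* for $a$.

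## 3 Coherent Explanations for ADFs

We first put strong admissibility in a sequential form.

**Definition 3.1.** A set $P\subseteq G$ is a *reason* for $a\in G$ if $\Gamma_D(g|_P)(a)=g(a)$. A *derivation* is a sequence of distinct members of $G$ in which the predecessors of each term form a reason for it.

Only the parents of $a$ in a reason matter, and any superset of a reason within $G$ is a reason. In an AF, a reason for an accepted argument contains all its attackers, and a reason for a denied argument contains an accepted attacker.

**Lemma 3.2.** *An interpretation is strongly admissible if and only if it equals $g|_W$, where $W$ is the set of terms of a derivation.*

*Proof.* Given a derivation, let $P$ in Definition 2.3 always consist of the parents that precede the current argument. The set $E$ then contains only later terms, so the recursion succeeds.

Conversely, let $v$ be strongly admissible. Order $\mathrm{dom}(v)$ by the least height of a recursion tree witnessing Definition 2.3, over all $S$ and $E$. Each $a$ then has a set $P$ of earlier arguments with $\Gamma_D(v|_P)(a)=v(a)$. By induction $v|_P=g|_P$, and monotonicity gives $v(a)=g(a)$. Hence the ordering is a derivation. ∎

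Prefixes of derivations are derivations. So is a concatenation of derivations after later repetitions are deleted. The set $G$ has a derivation, obtained by iterating $\Gamma_D$.

An *explanation* of $a\in G$ is a strongly admissible interpretation that decides $a$. Let $\ell(a)$ be the least size of an explanation of $a$. Equivalently, $\ell(a)$ is the least length of a derivation ending in $a$. A least set for $a$ with respect to $g$ has $\ell(a)-1$ elements.

**Definition 3.3.** A family $(w_a)_{a\in G}$, where $w_a$ is an explanation of $a$, is *coherent* if $b\in\mathrm{dom}(w_a)$ implies $w_b\le_i w_a$. The *price of coherence* of $D$ is
$$\rho(D)=\min_{(w_a)\text{ coherent}}\ \max_{a\in G}\frac{|w_a|}{\ell(a)},$$
with $\rho(D)=1$ if $G=\emptyset$. Let $\rho(n)$ be its maximum over ADFs with at most $n$ arguments.

**Example 3.4.** Let $\varphi_a=\varphi_b=\top$, $\varphi_c=a\lor b$, $\varphi_d=a\land c$ and $\varphi_{d'}=b\land c$. The smallest explanations of $d$ and $d'$ decide $\{a,c,d\}$ and $\{b,c,d'\}$. Their pointwise meet decides only $c$ and is not strongly admissible.

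In a coherent family, $w_c$ decides $a$ or $b$. If it decides $a$, then $w_{d'}$ decides $a,b,c,d'$. The other case is symmetric. The remaining arguments can be explained optimally, so $\rho(D)=4/3$.

A *selection* assigns a reason $P_a$ to every $a\in G$ so that the digraph with arcs $a\to b$, for $b\in P_a$, is acyclic. Let $\mathrm{cone}(a)$ be the set of arguments reachable from $a$, including $a$. The following proposition relates coherence to stored reasons and to the lattice.

**Proposition 3.5.**

1. *For every selection, the family $(g|_{\mathrm{cone}(a)})_{a\in G}$ is coherent. For every coherent family there is a selection with $\mathrm{cone}(a)\subseteq\mathrm{dom}(w_a)$ for all $a$.*
2. *A family $(w_a)$ is coherent if and only if there is a $\sqcap_i$-closed set $\mathcal M\ni g$ of strongly admissible interpretations in which each $w_a$ is the least member deciding $a$.*

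*Proof.* (1) A cone in reverse topological order is a derivation, and it contains the cones of its members.

Conversely, fix one derivation for each interpretation occurring in the family. Let $P_a$ consist of the predecessors of $a$ in the derivation of $w_a$. Along an arc $a\to b$, either $w_b<_iw_a$, or $w_b=w_a$ and the position decreases. This gives acyclicity and the inclusion.

(2) Meets of restrictions of $g$ correspond to intersections of domains. Given $\mathcal M$, if $w_a$ decides $b$, then $w_b\le_iw_a$ because $w_b$ is least.

Given a coherent family, let $\mathcal M$ consist of all $g|_W$ with $W\subseteq G$ such that $\mathrm{dom}(w_b)\subseteq W$ for every $b\in W$. Each such $W$ is a union of sets $\mathrm{dom}(w_b)$, so it has a derivation. These sets include $G$ and are closed under intersection. The least one containing $a$ is $\mathrm{dom}(w_a)$. ∎

Taking each $P_a$ from a shortest derivation of $a$ gives $|\mathrm{cone}(a)|\le2^{\ell(a)-1}$ by induction. Hence $\rho(n)=O(n/\log n)$. To do better, the choices must be coordinated.

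### 3.1 Short explanations can be made coherent

We cut the short derivations into segments and distribute the segments over a few rounds, so that there is little competition for arguments within a round. Segments of different derivations count as different objects, even if they are equal as sequences.

Given an assignment of rounds, let $\tau(x)$ be the least round of a segment containing $x$. Let $\nu(x)$ be the number of segments of that round containing $x$. For a segment $s$ of round $t$, let $s^\circ$ be its subsequence of terms $x$ with $\tau(x)=t$.

**Lemma 3.6.** *Let $\lambda,R\ge1$ be integers. Suppose that at most $n$ derivations are each cut into $\lambda$ consecutive, possibly empty, segments of length at most $R$. Rounds in $\{0,\dots,6\lambda\}$ can be assigned so that:*

1. *along each derivation the rounds do not decrease, and the positive rounds are distinct;*
2. *at most $ne^{-\lambda}$ derivations have a segment of round $0$;*
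3. *$\sum_{x\in s^\circ}\nu(x)\le8R$ for every segment $s$ of positive round.*

*Proof.* For $t=6\lambda,\dots,1$, each unfinished derivation offers its last unassigned segment. Let $\mu(x)$ be the number of offered segments containing $x$. Mark each offered segment independently with probability $1/4$.

The *load* of an offered segment is the sum of $\mu(x)$ over its terms $x$ that lie in no marked segment. Assign round $t$ to every unmarked offered segment of load at most $8R$. At the end, assign round $0$ to all remaining segments. Item 1 is immediate.

A segment marked at step $t$ eventually receives a round below $t$. Hence an argument with $\tau(x)=t$ lies in no segment marked at step $t$. It also satisfies $\nu(x)\le\mu(x)$. This proves item 3.

The expected load of $s$ is $\sum_{x\in s}\mu(x)(3/4)^{\mu(x)}\le2R$. By Markov's inequality, each offered segment is therefore assigned with probability at least $1/2$, whatever happened before.

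For a derivation with $j$ unassigned segments, put $\Psi=2^j$ if $j>0$ and $\Psi=0$ otherwise. Each step multiplies $\mathbb E\Psi$ by at most $3/4$. The derivation thus remains unfinished with probability at most $2^\lambda(3/4)^{6\lambda}\le e^{-\lambda}$. Some outcome satisfies item 2. ∎

The next lemma resolves the competition within one round.

**Lemma 3.7.** *Consider a finite family of sequences, each without repetitions, and let $\nu(x)$ count the sequences containing $x$. Suppose that $B$ is a positive integer with $\sum_{x\in s}\nu(x)\le B$ for every sequence $s$.*

*There is a random assignment of an owner $s\ni x$ to each element $x$ with the following properties. Draw an arc $x\to y$ whenever $y$ precedes $x$ in the owner of $x$. This digraph is almost surely acyclic. For every $x$, the expected number of sequences owning an element reachable from $x$ is at most $B\exp(2\sqrt{8B})$.*

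*Proof.* Let $o_s(x)$ be the sum of $\nu(y)$ over the terms of $s$ up to and including $x$. Choose independent uniform delays $\delta_s\in[0,B]$, and put $\alpha_s(x)=\delta_s+o_s(x)$. The owner of $x$ is the sequence minimizing $\alpha_s(x)$, which is almost surely unique. This minimum strictly decreases along arcs, so the digraph is acyclic.

A *chain* of length $j$ is a list $(s_0,x_1,s_1,\dots,x_j,s_j)$ in which the $s_i$ are distinct, $x_i$ lies in both $s_{i-1}$ and $s_i$, and $x_{i+1}$ precedes $x_i$ in $s_i$. It is *active* if all the numbers
$$\gamma_i=\alpha_{s_{i-1}}(x_i)-\alpha_{s_i}(x_i)$$
are positive.

On a shortest directed path, two elements with the same owner are joined by an arc, so they are consecutive. Listing the successive owners, with the first element owned by each new owner, gives an active chain. There are at most $B$ possible owners of $x$. It therefore suffices to bound the expected number of active chains from a fixed $s_0$ by $\exp(2\sqrt{8B})$.

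For $j\ge1$, put $d_1=B-o_{s_0}(x_1)$ and $d_i=o_{s_{i-1}}(x_{i-1})-o_{s_{i-1}}(x_i)$ for $i\ge2$. Then $d_1\ge0$ and $d_{i+1}\ge\nu(x_i)$. Telescoping gives
$$\sum_{i=1}^j(d_i+\gamma_i)=B+\delta_{s_0}-\alpha_{s_j}(x_j)\le2B-\nu(x_j).$$
An active chain thus satisfies $\sum_i\gamma_i\le2B$, and also the deterministic condition
$$\sum_i d_i+\nu(x_j)\le2B.\tag{1}$$

We count the chains satisfying (1). Number the sequences containing each element. Let $m_i\in[\nu(x_i)]$ be the number of $s_i$ at $x_i$, and put $b_i=d_i+m_i$. For fixed $s$, the integer intervals $[o_s(x)-\nu(x),\,o_s(x)-1]$ are disjoint. Hence $b_1,\dots,b_j$ determine the chain step by step. They are positive integers, and (1) gives $\sum_i b_i\le4B$. So there are at most $\binom{4B}{j}\le(4B)^j/j!$ such chains.

For a fixed chain and fixed $\delta_{s_0}$, the map $(\delta_{s_1},\dots,\delta_{s_j})\mapsto(\gamma_1,\dots,\gamma_j)$ is affine and triangular with determinant $\pm1$. The chain is therefore active with probability at most $B^{-j}(2B)^j/j!$. Summing over all lengths gives
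$$\sum_{j\ge0}\frac{(8B)^j}{(j!)^2}\le\exp(2\sqrt{8B}).\qquad∎$$

Combining the rounds gives the upper bound.

**Theorem 3.8.** *There is $\kappa>0$ such that, for all sufficiently large $n$, every ADF with at most $n$ arguments has a coherent family with*
$$|w_a|\le\frac n{(\ln n)^2}\qquad\text{whenever}\qquad\ell(a)\le\kappa\frac{(\ln n)^2}{\ln\ln n}.$$

*Proof.* Put
$$\lambda=\lceil4\ln\ln n\rceil,\qquad R=\left\lfloor\left(\frac{\ln n}{400\lambda}\right)^2\right\rfloor,\qquad k_0=\lambda R.$$
Then $k_0=\Theta((\ln n)^2/\ln\ln n)$. Call $a$ *short* if $\ell(a)\le k_0$. Fix a shortest derivation $\pi_a$ for each short $a$, and let $U$ be the set of all their terms.

Cut these derivations into segments and apply Lemma 3.6. Independently for each positive round, apply Lemma 3.7 to its sequences $s^\circ$ with $B=8R$. The resulting bound is $H=8R\,e^{16\sqrt R}$.

For $x\in U$ with $\tau(x)\ge1$, let $P_x$ consist of the predecessors of $x$ in the whole derivation to which its owner belongs. By Lemma 3.6(1), an arc from $x$ into $P_x$ either decreases $\tau$ or is an arc of Lemma 3.7. These arcs therefore form an acyclic digraph.

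Let $Q(x)$ be the set of arguments with positive $\tau$ that are reachable from $x$. Let $f_t$ be the maximum of $\mathbb E|Q(x)|$ over $\tau(x)\le t$, or $0$ if there is no such $x$. In particular $f_0=0$.

Suppose that $\tau(x)=t$. In expectation, at most $H$ owners are reached from $x$ within round $t$, and their derivations have at most $k_0$ terms each. Every member of $Q(x)$ is such a term, or lies in $Q(y)$ for such a term $y$ with $\tau(y)<t$. These sets $Q(y)$ are independent of the randomness of round $t$. Hence $f_t\le Hk_0(1+f_{t-1})$, and
$$1+f_{6\lambda}\le(2Hk_0)^{6\lambda}\le\exp\bigl(0.24\ln n+O((\ln\ln n)^2)\bigr)\le n^{1/3}.$$

By Markov's inequality, we can fix an outcome in which at most $n^{2/3}$ short arguments have $|Q(a)|>n^{2/3}$. Let $K$ consist of the terms of their derivations $\pi_a$, together with the terms of all segments of round $0$. This is a union of prefixes of derivations, so it has a derivation. Moreover,
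$$|K|\le k_0ne^{-\lambda}+k_0n^{2/3}.$$

For $x\in K$, redefine $P_x$ as its set of predecessors in a fixed derivation of $K$. For $x\in G\setminus U$, use a fixed derivation of $G$. No arc leaves $K$ or $U$, and the digraph is acyclic on each of $K$, $U\setminus K$ and $G\setminus U$. Thus we have a selection.

The cone of a short argument $a$ lies in $K$ if $a\in K$, and in $K\cup Q(a)$ otherwise. Its size is at most
$$\frac{k_0n}{(\ln n)^4}+(k_0+1)n^{2/3}\le\frac n{(\ln n)^2}.$$
Proposition 3.5 completes the proof. ∎

### 3.2 Acyclic AFs can force long coherent explanations

We construct an AF with $N$ parallel columns of accepted arguments. Each denied argument is shared by several columns, and any of them can defeat it. A smallest explanation can stay in one column. A coherent family must commit each denied argument to a column, and we show that these commitments spread explanations over many columns.

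Throughout this subsection $N$ is sufficiently large, and the members of $[N]$ are called *points*. Let $q$ be the least positive even integer for which $J=\lfloor q\ln q/2600\rfloor$ satisfies
$$Jq^2/2\ge8\lceil\log_2N\rceil,$$
and put $k=\lceil q^6\ln q\rceil$. Then $q^3\ln q=\Theta(\ln N)$. Hence every fixed power of $q$ is $o(N)$, and
$$k=\Theta\bigl((\ln N)^2/\ln\ln N\bigr).$$

A *layer* is a nonempty list of maps with domain $[N]$. Its *cells* are the nonempty fibres of these maps. Fibres of different maps count as different cells. A *choice* picks a point $\sigma(c)\in c$ in every cell. For a set $X$ of points, put
$$\sigma[X]=X\cup\{\sigma(c):c\cap X\neq\emptyset\}.$$

A *stack* is a list of layers $1,\dots,t$, numbered from the bottom. Given choices and a point $x$, put $X_t=\{x\}$ and $X_{i-1}=\sigma[X_i]$, using layer $i$. We say that $x$ *reaches* the points of $X_0$ and *visits* the cells of layer $1$ that meet $X_1$.

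For a list of maps, let $\mathrm{col}(X)=\sum_f(|X|-|f(X)|)$. Each cell meeting $X$ contributes $|c\cap X|-1$ to this sum, so
$$\bigl|\{(x,c):x\in c\cap X,\ \sigma(c)\in X\setminus\{x\}\}\bigr|\le\mathrm{col}(X).\tag{2}$$

Random maps below are uniform and independent, and $M$ is always an integer. We begin with a standard sparsity estimate.

**Lemma 3.9.** *Let $N/q^5\le M\le N$.*

1. *Take at most $k$ random maps, each into a set of size at least $M$. With probability at least $2/3$, we have $\mathrm{col}(X)<4|X|$ whenever $0<|X|\le M/q^{12}$.*
2. *There is a layer of $k$ maps into $[M]$ such that $\mathrm{col}(X)<k|X|/10$ whenever $0<|X|\le M/100$, and $\mathrm{col}(X)<6k|X|/q$ whenever $0<|X|\le M/q$.*

*Proof.* Let $|X|=s$, and reveal the values on $X$ one at a time. Each repeats an earlier value of the same map with probability at most $s/M$. So $\mathrm{col}(X)$ is dominated by a binomial variable of mean $ks^2/M$.

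By the Chernoff bound and a union bound, some $s$-set has $\mathrm{col}(X)\ge\beta s$ with probability at most $\theta(s)^s$, where
$$\theta(s)=\frac{eN}{s}\left(\frac{eks}{\beta M}\right)^{\beta}.$$
For $\beta\ge1$, this function is nondecreasing in $s$. Take $(\beta,s)$ to be $(4,M/q^{12})$, $(k/10,M/100)$ and $(6k/q,M/q)$. Since $k\le q^7$, the corresponding values of $\theta$ are at most
$$eq^{17}\left(\frac e{4q^5}\right)^4,\qquad100eq^5\left(\frac e{10}\right)^{k/10},\qquad eq^6\left(\frac e6\right)^{6k/q}.$$
All three are at most $1/4$. Each of the three properties thus fails with probability at most $\sum_{s\ge1}4^{-s}=1/3$. ∎

Call a layer as in item 2 *wide with parameter $M$*. Under any choice, such a layer expands all small sets that avoid a few exceptional points.

**Lemma 3.10.** *Take a wide layer with parameter $M$, a choice $\sigma$, and a set $Z$ of at most $M/200$ points. There is $Z'\supseteq Z$ with $|Z'|\le5M$ such that, for every $X\subseteq[N]\setminus Z'$:*

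1. *$|\sigma[X]\setminus Z|\ge\min\{M/q,\ q|X|/12\}$;*
2. *if $|X|\le M/100$, then $X$ meets at least $2k|X|/5$ cells disjoint from $Z$.*

*Proof.* Let $Y$ consist of the points outside $Z$ that lie in at least $k/4$ cells meeting $Z$. We claim that $|Y|\le|Z|$. Otherwise $Z\neq\emptyset$, and a subset $Y'\subseteq Y$ of size $|Z|$ gives
$$\mathrm{col}(Z\cup Y')\ge k|Z|/4>k|Z\cup Y'|/10,$$
contradicting wideness.

There are at most $kM$ cells, so at most $4M$ points are chosen by $k/4$ or more cells. Let $Z'$ consist of these points together with $Y\cup Z$. Every $x\notin Z'$ lies in at least $k/2$ cells that avoid $Z$ and do not choose $x$.

For item 1, assume $X\ne\emptyset$ and put $X'=\sigma[X]\setminus Z$. By (2), $\mathrm{col}(X')\ge k|X|/2$. If $|X'|\le M/q$, then wideness gives $|X'|>q|X|/12$.

For item 2, there are at least $k|X|/2$ incidences between $X$ and cells avoiding $Z$. They involve at least $k|X|/2-\mathrm{col}(X)\ge2k|X|/5$ distinct cells. ∎

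We can afford only $O(k)$ maps in total, and hence only a bounded number of wide layers. Most of the expansion will come from many narrow layers, whose effect we measure by *ranks*.

A layer with a choice updates a function $r:[N]\to\mathbb Z\cup\{-\infty\}$ as follows. Let $r^+(x)$ be the largest value of $r(\sigma(c))$ over cells $c\ni x$ with $\sigma(c)\ne x$, or $-\infty$ if there is no such cell. The new rank is
$$r'(x)=\max\bigl\{r(x),\ 1+\min\{r(x),r^+(x)\}\bigr\}.$$
Thus a point of finite rank gains one if $r^+(x)\ge r(x)$. Otherwise its rank is unchanged, and we say that it *stalls*. The update is monotone in $r$ and commutes with adding an integer constant.

In a stack, ranks are updated from the bottom upwards. *Starting from $Z$* means starting with rank $-\infty$ on $Z$ and rank $0$ elsewhere. The next lemma is the main step of the lower bound.

**Lemma 3.11.** *Let $N/q^5\le M\le N$ and $h=q^2$. Take $h$ layers, each of $q^3$ random maps into $[M]$. With probability at least $1-2e^{-M}$, the following holds for all choices and all $Z$ with $|Z|\le M/10$. Starting from $Z$, fewer than $128M/q$ points outside $Z$ end with rank below $h/2$.*

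*Proof.* A *pattern* is a list $(F_0;F_1,\dots,F_p)$ of disjoint sets of total size at most $M/2$. A map *respects* it if, for every $j\ge1$, each value taken at least twice on $F_j$ is also taken on $F_0\cup\dots\cup F_{j-1}$.

Reveal a random map on these sets in order. When $F_j$ is revealed, at least $M/2$ values are unused. Each of them is taken at least twice on $F_j$ with probability at least
$$\binom{|F_j|}2M^{-2}(1-1/M)^{|F_j|}\ge\frac{|F_j|(|F_j|-1)}{4M^2}.$$
Bin occupancies of independently thrown balls are negatively associated [16]. In particular, the probability that several bins each receive at most one ball is at most the product of the individual probabilities. Hence all maps of one layer respect a fixed pattern with probability at most
$$\exp\Bigl(-\frac{q^3}{8M}\sum_{j\ge1}|F_j|(|F_j|-1)\Bigr).\tag{3}$$

Patterns arise from stalling. Suppose that each nonempty $F_j$ with $j\ge1$ consists of points that stall in a given layer and have a common rank before it. Suppose also that every point of lower rank lies in $F_0\cup\dots\cup F_{j-1}$. Then all maps of the layer respect the pattern. Otherwise some cell would contain two points of $F_j$ and no point of lower rank. Its chosen point would differ from one of the two, and that one would not stall.

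*Step 1: few points ever stall.* Put $u=\lceil M/10\rceil$. Suppose that, for some $Z$ and some choices, at least $u$ points outside $Z$ ever stall. Take the first $u$ of them in order of their first stall, and let $Y_i$ consist of those that first stall in layer $i$.

If $Y_i\ne\emptyset$, its points have rank $i-1$ before layer $i$, and all points of lower rank lie in $Z\cup Y_1\cup\dots\cup Y_{i-1}$. So layer $i$ respects $(Z\cup Y_1\cup\dots\cup Y_{i-1};Y_i)$. By Cauchy–Schwarz,
$$\sum_i|Y_i|(|Y_i|-1)\ge u^2/h-u\ge u^2/(2h).$$

By (3) and independence of the layers, the patterns of a fixed record $(Z,Y_1,\dots,Y_h)$ are all respected with probability at most $e^{-qM/1600}$. There are at most $(eN/M)^M(h+1)^M=e^{O(M\ln q)}$ records. So, except with probability $e^{-M}$, the set $Z^*$ consisting of $Z$ and all points that ever stall has size at most $M/5$, for every $Z$ and all choices.

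*Step 2: very few points stall often.* Now put $u=\lceil128M/q\rceil$. Suppose that $|Z^*|\le M/5$ and that each point of some $u$-set $Y\subseteq Z^*\setminus Z$ stalls more than $h/2$ times. Record $Z^*$, $Y$, and the layers in which each point of $Y$ stalls. There are at most $e^{O(M\ln q)}2^{uh}$ records.

A record determines all ranks on $Y$. For $0\le r<h$, let $Y_{i,r}$ consist of the points of $Y$ that stall in layer $i$ with rank $r$. Before layer $i$, points outside $Z^*$ have the largest possible rank $i-1$. Hence layer $i$ respects
$$\Bigl(Z^*\setminus\bigcup_rY_{i,r};\ Y_{i,0},\dots,Y_{i,h-1}\Bigr).$$

The $h^2$ sets $Y_{i,r}$ have total size $\Phi\ge uh/2\ge2h^2$. Therefore
$$\sum_{i,r}|Y_{i,r}|(|Y_{i,r}|-1)\ge\Phi^2/h^2-\Phi\ge u^2/8.$$
By (3), the patterns of a fixed record are all respected with probability at most $\exp(-q^3u^2/(64M))\le e^{-2uh}$. Since $uh\ge128qM$, the sum over all records is at most $e^{-M}$. ∎

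Repeating this construction produces high ranks, and sparsity turns high rank into a large reached set.

**Lemma 3.12.** *Let $N/q^5\le M\le N/\sqrt q$. There is a stack with at most $k$ maps such that, for all choices and all $Z$ with $|Z|\le M/10$, all but at most $\sqrt q\,M/10$ points reach more than $M/q^{12}$ points outside $Z$.*

*Proof.* Put $M_0=M$ and $M_{j+1}=\lceil(1+1280/q)M_j\rceil$. Then $M_J\le M\exp(1300J/q)\le\sqrt q\,M$.

Stack $J$ blocks from Lemma 3.11, with parameters $M_0,\dots,M_{J-1}$ from the bottom. There are $Jq^5\le k$ maps. With positive probability, every block satisfies Lemma 3.11 and the whole list of maps satisfies Lemma 3.9(1). Fix such a stack.

Start from $Z$. After $j$ blocks, at most $M_j/10$ points have rank below $jq^2/2$. For the inductive step, lower the ranks of these points to $-\infty$ and all other ranks to $jq^2/2$. Monotonicity and Lemma 3.11 then leave at most $M_j/10+128M_j/q\le M_{j+1}/10$ exceptions after the next block.

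So all but $\sqrt q\,M/10$ points have final rank at least $8\Lambda$, where $\Lambda=\lceil\log_2N\rceil$. Let $x$ be such a point, with its sets $X_t\subseteq\dots\subseteq X_0$. Write $r_i$ for the ranks after layer $i$, and for $r\ge0$ put
$$V_r=\{y:\ y\in X_i\text{ and }r_i(y)\ge r\text{ for some }i\}.$$
Then $V_0=X_0\setminus Z$ and $x\in V_{8\Lambda}$.

Let $y\in V_r$ with $r\ge8$. Its rank rose from $r-8$ to $r$ in eight distinct layers $i$, each with $y\in X_i$. In each of them, some cell containing $y$ chose a point $y'\ne y$ with $r_{i-1}(y')\ge r-8$. Since $y'\in X_{i-1}$, it belongs to $V_{r-8}$. By (2),
$$\mathrm{col}(V_{r-8})\ge8|V_r|.$$

If $|V_0|\le M/q^{12}$, Lemma 3.9(1) gives $|V_{r-8}|>2|V_r|$ for $r=8,16,\dots,8\Lambda$. Then $|V_0|>N$, a contradiction. ∎

We now add wide layers to recover the lost powers of $q$.

**Lemma 3.13.** *Let $m$ be an integer with $N/q^5\le m\le N/q^2$. There is a stack $T(m)$, with at most $14k$ maps and at most $200km$ cells in its bottom layer, that has the following property. For all choices and all $Z$ with $|Z|\le m$, all but at most $q^2m$ points visit at least $2km/5$ cells disjoint from $Z$.*

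*Proof.* From the bottom, take thirteen wide layers, with parameters $M_0=200m$ and $M_i=1000^{i-1}qm$ for $1\le i\le12$. Above them put the stack of Lemma 3.12 with $M=50M_{12}$. All parameters lie in the required ranges.

Let $Z_0=Z$. For $0\le i\le12$, obtain $Z_{i+1}$ from $Z_i$ by applying Lemma 3.10 to the layer with parameter $M_i$. This is possible because $|Z_0|\le M_0/200$ and $5M_i\le M_{i+1}/200$ for $i\le11$. Moreover, $|Z_{13}|\le5M_{12}=M/10$.

By Lemma 3.12, all but $\sqrt q\,M/10\le q^2m$ points reach at least $m/q^{11}$ points outside $Z_{13}$ at the top of the wide layers.

Fix such a point and descend through the layers with parameters $M_{12},\dots,M_1$. By Lemma 3.10(1), $s$ reached points outside $Z_{i+1}$ yield at least $\min\{m,qs/12\}$ reached points outside $Z_i$. Since $(q/12)^{12}\ge q^{11}$, we obtain at least $m$ points outside $Z_1$ just above the bottom layer. Apply Lemma 3.10(2) to $m$ of them. ∎

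The AF uses two of these stacks. The lower stack makes most columns expensive. This forces the bottom cells of the upper stack to use private defenders, and the upper stack then accumulates these defenders in a single explanation.

**Theorem 3.14.** *For all sufficiently large $N$ there is an acyclic AF $D$ with at least $N$ and at most $400kN$ arguments such that:*

1. *every argument belongs to $G$ and has $\ell(a)=O(k)$;*
2. *every coherent family contains an explanation of size $\Omega(kN/q^4)$;*
3. *$\rho(D)\ge N/400$.*

*Proof.* Put $m_1=\lfloor N/(2q^4)\rfloor\ge N/(3q^4)$ and $m_2=q^2m_1$. Place $T(m_2)$ on top of $T(m_1)$. Let $t\le28k$ be the total number of layers, and let $t_1$ be the number in $T(m_1)$. Call the cells of layer $t_1+1$ *special*. The AF has the following arguments and attacks.

- There is an argument $z_{i,x}$ for each $0\le i\le t$ and $x\in[N]$.
- For each $1\le i\le t$ and $x\in[N]$, an argument $y_{i,x}$ is attacked by $z_{i-1,x}$ and attacks $z_{i,x}$.
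- For each cell $c$ of layer $i$, an argument $y_c$ is attacked by $z_{i-1,x}$ and attacks $z_{i,x}$, for every $x\in c$.
- Each special cell $c$ has a private attack path of $2q^2+1$ new arguments, the last of which attacks $y_c$.

This AF is acyclic. Its number of arguments is at most
$$(2t+1)N+28kN+200km_2(2q^2+1)\le400kN.$$
The grounded interpretation accepts all $z$-arguments, denies all $y$-arguments, and alternates along each private path, accepting both ends.

To derive $z_{i,x}$, it suffices to use the arguments $z_{j,x}$ with $j\le i$ and their attackers. A special $y_c$ can be derived from its private path. Hence
$$\ell(z_{i,x})\le85k,\qquad\ell(y_c)\le2q^2+2\quad\text{for special }c.\tag{4}$$
Every $y$-argument needs at most one step beyond a $z$-argument, so item 1 follows.

Now let $(w_a)$ be coherent. For a cell $c$ of layer $i$, choose $\sigma(c)\in c$ such that $w_{y_c}$ decides $z_{i-1,\sigma(c)}$, if there is such a point. If there is none, then $c$ is special and $w_{y_c}$ decides its entire private path. In that case call $c$ *private* and choose $\sigma(c)$ arbitrarily.

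Suppose that some $w_a$ decides $z_{i,x}$ for all $x\in X$, where $i\ge1$. Then it decides $y_c$ for every cell $c$ of layer $i$ that meets $X$. Through $y_{i,x}$, it also decides $z_{i-1,x}$ for every $x\in X$. If $i\ne t_1+1$, coherence therefore implies that it decides $z_{i-1,x'}$ for every $x'\in\sigma[X]$. Consequently, in each of the two stacks, the explanation of the top argument of column $x$ decides $y_c$ for every cell $c$ visited by $x$.

Apply Lemma 3.13 to $T(m_1)$ with $Z=\emptyset$. We obtain a set $Z_1$ of at most $m_2$ points such that
$$|w_{z_{t_1,x}}|\ge2km_1/5\qquad\text{for all }x\notin Z_1.\tag{5}$$
This proves item 2.

Next apply Lemma 3.13 to $T(m_2)$ with $Z=Z_1$. Since $q^2m_2\le N/2$, some point $x$ visits at least $2km_2/5$ special cells disjoint from $Z_1$. There are two cases.

If one of these cells $c$ is not private, then $w_{y_c}$ decides $z_{t_1,\sigma(c)}$, where $\sigma(c)\notin Z_1$. By coherence, (4), (5) and $k\ge q^6$,
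$$\frac{|w_{y_c}|}{\ell(y_c)}\ge\frac{2km_1/5}{2q^2+2}\ge\frac{2N}{45}.$$

If all of them are private, then $w_{z_{t,x}}$ decides all their private paths, which are disjoint. Thus
$$\frac{|w_{z_{t,x}}|}{\ell(z_{t,x})}\ge\frac{(2km_2/5)\cdot2q^2}{85k}\ge\frac N{400}.$$
This proves item 3. ∎

If this AF has $n$ arguments, all its smallest explanations have size $O((\ln n)^2/\ln\ln n)$. Yet every coherent family contains an explanation of size $\Omega(n/(\ln n)^{4/3})$. The threshold in Theorem 3.8 is therefore sharp up to the constant $\kappa$.

### 3.3 The two bounds match

**Theorem 3.15.** *As $n\to\infty$,*
$$\rho(n)=\Theta\!\left(\frac{n\ln\ln n}{(\ln n)^2}\right).$$
*The same estimate holds when the maximum is taken only over acyclic AFs.*

*Proof.* Take the family of Theorem 3.8. An argument below its threshold has ratio $|w_a|/\ell(a)\le n/(\ln n)^2$. Every other argument has ratio at most $n\ln\ln n/(\kappa(\ln n)^2)$, because $|w_a|\le n$.

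For the lower bound, take $N=\lfloor\varepsilon n\ln\ln n/(\ln n)^2\rfloor$ with a sufficiently small constant $\varepsilon>0$. Then $400kN\le n$, and Theorem 3.14 gives an acyclic AF with at most $n$ arguments and price at least $N/400$. ∎

## 4 Conclusion

Requiring each argument to be explained in one fixed way enlarges strongly admissible explanations by a worst-case factor of $\Theta(n\log\log n/(\log n)^2)$. By Proposition 3.5, this is also the cost of storing one reason per argument, and of restricting the lattice of strongly admissible interpretations to a subfamily closed under pointwise meet. The lower bound uses no complexity assumption, so it applies however the reasons are computed. General acceptance conditions and cycles increase the worst case by at most a constant factor over acyclic AFs.

The results are asymptotic, and the constants are far from optimized. The upper bound starts from shortest derivations, which are hard to find [6–8], so it does not by itself give an efficient algorithm.

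Several questions remain. The lower-bound construction uses arguments with unboundedly many attackers, and the price may be smaller when the number of parents is bounded. One could also store several reasons per argument and ask how quickly the price falls. Finally, it would be useful to identify classes of frameworks whose price of coherence is bounded by a constant.
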